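\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Universal Optimality of the Geometric Mechanism\\ Survives Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh, Roughgarden and Sundararajan showed that geometric noise is the best private answer to one count query, simultaneously for all Bayesian users with monotone losses. We ask whether it remains best when the user can hold a conversation. Counts on disjoint cohorts arrive over time. The user may put tailor-made, adaptively chosen questions to the curator of each count, may return to earlier counts, and takes irrevocable decisions along the way. Each curator's conversation must be differentially private as a whole.

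Our main result is that, for three broad classes of users, the conversation is worth nothing extra: {\em publishing each count once, with independent geometric noise, is exactly optimal.} The classes are users with affiliated priors and monotone losses, users with affiliated priors and submodular dynamic programs, and users with independent priors and linear objectives under arbitrary constraints. The theorem extends to every $f$-differential privacy constraint, with Gaussian noise optimal under Gaussian differential privacy.

The proof isolates one property of a user: as the evidence about a count moves upward, the user never returns to a policy it has abandoned. We show that such a user prefers a certain one-shot ``envelope'' of a curator to anything the curator could still say. For users that act once, this property characterizes when the guarantee holds at all privacy levels and under all side information about the separate counts.
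\end{abstract}

\section{Introduction}

Statistical agencies rarely publish just one number. A health authority reports the positive tests in each week's new sample, and a school system reports one count per school. A standard way to make such releases differentially private~\cite{DMNS} is to add independent geometric noise to every count. For one count this practice has a strong justification. Ghosh, Roughgarden and Sundararajan~\cite{GRS} proved that every Bayesian user with a monotone loss gets as much from the geometric mechanism as from a mechanism designed for that user alone.

Their model lets the user's prior come from earlier interactions, but the user does not look ahead to later ones. A forward-looking user has more options. It could spend part of the privacy budget of one count, consult a second count, and use what it learned to design a follow-up question about the first. It also values an early answer for its effect on later decisions. Some private mechanisms cannot be derived from the geometric one~\cite{GRS,GS}, so these options cannot in general be simulated from the published numbers. \emph{Can a user who designs the whole conversation do better than one who reads a table of counts with geometric noise?}

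\section{Model}

\subsection{Differential Privacy}

There are $k$ disjoint cohorts of individuals. Cohort $t$ has a count $z_t\in\{0,\dots,n_t\}$, where $n_t\ge1$, and a privacy level $\alpha_t\in(0,1]$. Write $z=(z_1,\dots,z_k)$.

A \emph{mechanism} $x$ for a count in $\{0,\dots,n\}$ gives response $r$ with probability $x_{ir}$ when the count is $i$. We write $x_i$ for a row and $x_{\cdot r}$ for a column. The mechanism is \emph{$\alpha$-private} if $\alpha x_{j-1,r}\le x_{jr}\le x_{j-1,r}/\alpha$ for all $r$ and $1\le j\le n$.

\begin{example}[Geometric Mechanism]
The $\alpha$-geometric mechanism $G$ adds two-sided geometric noise and clips the result to $\{0,\dots,n\}$. Thus $G_{ir}=\alpha^{|i-r|}/(1+\alpha)$ for $r\in\{0,n\}$, and $G_{ir}=(1-\alpha)\alpha^{|i-r|}/(1+\alpha)$ otherwise. For $n=1$ it is randomized response.
\end{example}

Each count is held by a \emph{curator}, which receives questions and returns answers. Curators may keep secret state, and their coins are independent of one another. We describe a curator by the conditional probability of each answer, given its count, its conversation so far, and the current question. The alphabets and the number of rounds are finite but arbitrary. Every deterministic questioner turns a curator into a mechanism whose response is the transcript. The curator is \emph{$\alpha$-private} if all these mechanisms are. In particular, we do not require the budget to be divided among rounds.

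\subsection{Utility Model}\label{sec:users}

A user has a prior $p$ over $z$, a finite nonempty set $A\subset\R^k$ of feasible \emph{plans} $a=(a_1,\dots,a_k)$, and a real loss $l(z,a)$. It must commit to $a_t$ at date $t$. A cohort with $\alpha_t=1$ reveals nothing, so such cohorts can represent hidden variables or extra decision dates.

Let $\wedge$ and $\vee$ denote coordinatewise minimum and maximum. A prior is \emph{affiliated} if
\[
p(z\wedge z')\,p(z\vee z')\ge p(z)\,p(z')\qquad\text{for all }z,z'.
\]
Examples are independent counts with arbitrary marginals, binomial counts with a common unknown rate, and Markov chains whose transitions have monotone likelihood ratios~\cite{KR}. We consider three kinds of user.

\begin{enumerate}
\item An \emph{estimator} has an affiliated prior and a product set of plans. Its loss $l(z_c,a_u)$ depends on one count and one action, and is nondecreasing in $|z_c-a_u|$ for each fixed $z_c$. The count may belong to the past, the present or the future. For $k=1$ this is the user of~\cite{GRS}.

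\item A \emph{planner} has an affiliated prior, a set $A$ closed under $\wedge$ and $\vee$, and a loss satisfying
\begin{equation}\label{eq:sub}
l(z,a\wedge a')+l(z',a\vee a')\le l(z,a)+l(z',a')\qquad\text{for all }z\le z'\text{ and }a,a'\in A.
\end{equation}
Equivalently, $l$ is submodular in $a$, and the cost of raising $a$ is nonincreasing in $z$. This includes tracking running totals, or other nonnegative combinations of counts, under convex losses and convex adjustment costs. It also includes choosing when to begin an irreversible intervention whose net benefit in each period increases with the counts.

\item A \emph{linear optimizer} has an independent prior, an arbitrary set $A$, and a loss that is affine in each $z_t$ when the other variables are fixed. Examples are selection, knapsack and matching problems, online or offline, with the counts as values.
\end{enumerate}

\subsection{User Interaction}

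Cohort $t$ arrives at date $t$. At that date the user may question curators $1,\dots,t$ in any order, returning to each as often as it likes, and then chooses $a_t$. Every question and action may depend on everything the user has seen. We call such a rule a \emph{strategy}. Since questions can relay answers, this model includes protocols in which the curators broadcast to one another.

The \emph{geometric schedule} is the special case in which curator $t$ takes no questions and publishes one response of the $\alpha_t$-geometric mechanism at date $t$. A \emph{remap} of a schedule chooses each $a_t$ from the first $t$ responses. Outside our three classes, interaction can be strictly useful.

\begin{example}[Interaction Decreases Loss]\label{ex:adapt}
Let $z_1\in\{0,1\}$ and $z_2\in\{0,1,2\}$ be independent and uniform, and let $\alpha_1=\alpha_2=1/2$. At date $2$ the user picks one of four actions $(q,b)\in\{0,1\}\times\{\pm1\}$ and gains $10\cdot\mathbf 1[q=z_1]+b\,d_q(z_2)$, where $d_0=(1,0,-1)$ and $d_1=(1,-2,1)$.

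Without interaction, curator $1$ may as well use randomized response, from which every private mechanism for a bit can be derived. The user then sets $q$ to the published bit. If curator $2$ uses $x$, the gain is $20/3+(V_0(x)+V_1(x))/2$, where $V_q(x)=\frac13\sum_r|\ip{d_q}{x_{\cdot r}}|$. Privacy gives $V_1(x)\le4/9$, which randomized response on the parity of $z_2$ attains. Equality forces $x_0=x_2$, and hence $V_0(x)=0<V_0(G)$. So no $x$ maximizes both terms. A user who tells curator $2$ the value of $q$ obtains both maxima.
\end{example}

\section{Main Result and Discussion}

\begin{theorem}[Main Result]\label{thm:main}
Fix any number of cohorts, any cohort sizes, and any privacy levels $\alpha_1,\dots,\alpha_k$. For every estimator, planner and linear optimizer, the best remap of the geometric schedule minimizes expected loss over all choices of $\alpha_t$-private curators and all strategies for questioning them.
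\end{theorem}

Thus one published table serves all these users as well as separate conversations designed for each of them. Nothing is gained by saving part of a budget for later, by adapting one cohort's noise to the answers about another, or by learning what the user wants. There is no approximation factor, however large $k$ is.

The theorem does not follow by applying~\cite{GRS} to one answer at a time, for two reasons. First, the decision that follows an answer includes the choice of future questions, and this decision has no monotone structure. Second, once a curator has spoken, its remaining privacy constraint is asymmetric and differs from one pair of adjacent counts to the next. The best use of the remaining budget is then generally not a geometric mechanism.

It is essential that every answer is computed from a single count. A curator that sees all the counts can perturb their total directly, which is better for a user who wants only the total. Section~\ref{sec:disc} examines the other hypotheses and treats other definitions of privacy.

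\section{Related Work}

Gupte and Sundararajan~\cite{GS} proved an analog of the theorem of~\cite{GRS} for minimax users. Schmutte and Yoder~\cite{SY} extended the Bayesian theorem to supermodular, single-crossing and interval-dominance payoffs. These results concern a single count and a user who receives one release. Brenner and Nissim~\cite{BN} showed that no universally optimal mechanism exists for histograms or bundles of counts that are processed jointly. They asked for an approximate notion of optimality that composes. Theorem~\ref{thm:main} shows that exact optimality composes when the counts are accessed separately.

The closest result on interaction is due to Kairouz, Oh and Viswanath~\cite{KOV}: if each party holds one bit, non-interactive randomized response is optimal among all protocols. For bits, every protocol can be simulated from randomized response. Example~\ref{ex:adapt} shows that no such simulation exists once a count has three values. Our Theorem~\ref{thm:general} contains both their optimality result, for pure privacy and finite protocols, and the theorem of~\cite{GRS}. The concurrent composition theorems of Lyu~\cite{Lyu} and Vadhan and Zhang~\cite{VZ} reduce interactive mechanisms to non-interactive ones for a fixed \emph{pair} of inputs. We borrow from them the idea of maximizing a privacy profile over future questions. A utility guarantee must handle all inputs at once.

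Our one-count comparison, Lemma~\ref{lem:compare}, belongs to the theory begun by Lehmann~\cite{Leh} and developed in~\cite{Jew,QS,Kim,CK}. Jewitt~\cite{Jew} related Lehmann's order to comparisons on pairs of states, and Krishnamurthy~\cite{Kri} applied the order to controlled sensing. That literature generally assumes that both experiments have ordered responses; Schmutte and Yoder~\cite{SY} remove this assumption for interval-dominance payoffs. We need an arbitrary competitor together with actions that are entire contingent policies. The dual certificate in our proof adapts the one for Monge transportation problems~\cite{Hof}, and the lattice argument for planners follows Topkis~\cite{Top}.

\section{Proof of Main Result}

The proof has three steps.
\begin{enumerate}
\item For one count, we show that a ``reversal-free'' decision problem prefers a mechanism with monotone likelihood ratios to any mechanism that separates adjacent counts less well.
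\item We summarize what a curator can still reveal by one such mechanism, its envelope. Backward induction then shows that a reversal-free user would always trade the rest of the conversation for the envelopes.
\item We show that estimators, planners and linear optimizers are reversal-free.
\end{enumerate}

We begin with notation for one count. Products and quotients of vectors are taken entrywise. For a positive vector $w=(w_0,\dots,w_n)$, let $\rho_j(w)=w_j/w_{j-1}$ and $\rho=(\rho_1,\dots,\rho_n)$. Write $w\preceq w'$ if $\rho(w)\le\rho(w')$, that is, if $w'/w$ is nondecreasing.

A mechanism $g$ with real, possibly continuous, responses is \emph{ordered} if
$g_{j-1}(I)\,g_j(I')\ge g_{j-1}(I')\,g_j(I)$
for all $j$ and all intervals $I$ lying to the left of $I'$. A mechanism is \emph{positive} if it has finitely many responses and all its entries are positive. A positive mechanism is ordered exactly when its columns increase in $\preceq$.

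The \emph{profiles} of a mechanism $x$ are the functions
\[
D^x_j(\lambda)=\sup_S\bigl(x_j(S)-\lambda x_{j-1}(S)\bigr),\qquad \lambda\ge0,\quad 1\le j\le n,
\]
where $S$ ranges over sets of responses. They are convex, $1$-Lipschitz, and at least $(1-\lambda)_+$. We say that $g$ \emph{covers} $x$ if $D^x_j\le D^g_j$ for every $j$. It covers a curator if it covers the transcript mechanism of every deterministic questioner. We use Blackwell's theorem for two states~\cite{Bla}: for finite $x$ and $g$, if $D_j^x\le D_j^g$ then some stochastic matrix $y^j$ satisfies $x_i=g_iy^j$ for $i\in\{j-1,j\}$. The matrix may depend on $j$.

The $\alpha$-geometric mechanism is ordered, and it covers every $\alpha$-private $x$. Indeed, $D_j^x$ is convex and equals $(1-\lambda)_+$ outside $(\alpha,1/\alpha)$. The profile $D_j^G$ has the same values there and is linear in between, because all its likelihood ratios are $\alpha$ or $1/\alpha$.

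A \emph{risk} is a function $R$ on positive vectors that is a minimum of finitely many linear functions. It is homogeneous and superadditive. Call $w$ \emph{generic} if $R$ is differentiable at $w$; then every minimizing linear function has coefficient vector $\nabla R(w)$. The risk is \emph{reversal-free} if, for all generic $w\preceq w'\preceq w''$,
\[
\nabla R(w)=\nabla R(w'')\quad\Longrightarrow\quad\nabla R(w')=\nabla R(w).
\]
If $R$ is reversal-free, then so is $w\mapsto R(\bar w w)$ for any fixed positive $\bar w$.

We now begin the first step. Let $B$ be the finite set of gradients of $R$, so that $R(w)=\min_{b\in B}\ip wb$. No three points of $B$ are collinear, since the middle one would never be a unique minimizer. Hence the vectors with three or more minimizers lie in finitely many subspaces of codimension two. A \emph{tie} is a positive $w$ with exactly two minimizers $b,b'\in B$. Its \emph{prefix sums} are
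\[
\sigma_j=\sum_{i<j}w_i(b'_i-b_i),\qquad 1\le j\le n.
\]
Since $\ip w{b'-b}=0$, summation by parts gives, for every vector $\xi$,
\begin{equation}\label{eq:abel}
\ip{w\xi}{b'-b}=\sum_{j=1}^n\sigma_j(\xi_{j-1}-\xi_j).
\end{equation}

\begin{lemma}\label{lem:tie}
If $R$ is reversal-free, then no tie has both a positive and a negative prefix sum.
\end{lemma}

\begin{proof}
Suppose $\sigma_j>0>\sigma_{j'}$ at a tie $w$. Choose $\xi$ so that~\eqref{eq:abel} equals $1$. Obtain $\xi'$ by adding $2/\sigma_j$ to the entries $i\ge j$ of $\xi$. Obtain $\xi''$ by adding $2/|\sigma_{j'}|$ to the entries $i\ge j'$ of $\xi'$. The values of~\eqref{eq:abel} at $\xi'$ and $\xi''$ are $-1$ and $1$. Near $w$, only $b$ and $b'$ can be minimizers. So for small $\epsilon>0$ the vectors $we^{\epsilon\xi}\preceq we^{\epsilon\xi'}\preceq we^{\epsilon\xi''}$ have unique minimizers $b,b',b$, which is a reversal.
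\end{proof}

For $0\le v\le n$ and positive sequences $\theta,\kappa$ of lengths $v$ and $n-v$, let $[\theta\,|\,\kappa]$ denote the vector $w$ with $w_v=1$ and $\rho(w)=(\theta,\kappa)$.

\begin{lemma}\label{lem:exchange}
If $R$ is reversal-free, $\theta\le\theta'$ and $\kappa\le\kappa'$, then
\begin{equation}\label{eq:exchange}
R[\theta\,|\,\kappa]+R[\theta'\,|\,\kappa']\le R[\theta\,|\,\kappa']+R[\theta'\,|\,\kappa].
\end{equation}
\end{lemma}

\begin{proof}
By telescoping, we may assume that $\theta,\theta'$ differ only in ratio $j\le v$, and $\kappa,\kappa'$ only in ratio $j'>v$. Let $T$ multiply the entries $i<j$ by $\theta'_j/\theta_j>1$. We must show that $R(Tw)-R(w)$ does not decrease when the entries $i\ge j'$ of $w$ are scaled up by a common factor. This function is Lipschitz. By Fubini's theorem and continuity, it suffices to show that its derivative in this direction,
\begin{equation}\label{eq:deriv}
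\sum_{i\ge j'}w_i\bigl(\nabla R(Tw)-\nabla R(w)\bigr)_i,
\end{equation}
is nonnegative for almost every $w$.

For almost every $w$, both $w$ and $Tw$ are generic, and the segment between them has no point with three minimizers. The latter holds because a smooth one-parameter family of codimension-two subspaces has measure zero. Along the segment, the minimizer changes finitely many times, each time from some $b$ to some $b'$ at a tie. Only the entries $i<j$ are growing, and $b'$ is overtaking $b$, so $\sigma_j<0$ at that tie. Lemma~\ref{lem:tie} gives $\sigma_{j'}\le0$. The entries $i\ge j'$ are constant on the segment, so $\sum_{i\ge j'}w_i(b'_i-b_i)=-\sigma_{j'}\ge0$. Summing over the changes shows that~\eqref{eq:deriv} is nonnegative.
\end{proof}

The next lemma bounds $R$ from below by a sum of terms, each involving just two adjacent counts.

\begin{lemma}\label{lem:dual}
Let $R$ be reversal-free and let $g$ be positive and ordered. Let $P_j$ be the set of values of $\rho_j$ on the columns of $g$. There are functions $\phi_j:P_j\to\R$ such that
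\[
\Delta(w):=R(w)-\sum_{j=1}^n w_{j-1}\,\phi_j(\rho_j(w))
\]
is nonnegative whenever $\rho(w)\in P_1\times\dots\times P_n$, and is zero on every column of $g$.
\end{lemma}

\begin{proof}
The ratio sequences of the columns of $g$ form a chain in the grid $P_1\times\dots\times P_n$. Extend it to a maximal chain $\gamma^0<\dots<\gamma^M$. This chain runs from the least point of the grid to the greatest, and each step raises one coordinate to its next value. Choose the numbers $\phi_j(\min P_j)$ so that $\Delta$ vanishes on vectors with ratios $\gamma^0$. Each later $\gamma^m$ brings in exactly one new argument of one $\phi_j$. Choose the value there so that $\Delta$ vanishes at $\gamma^m$ too.

The function $\Delta$ satisfies~\eqref{eq:exchange} on the grid. Indeed, at $[\theta\,|\,\kappa]$ each subtracted term depends on $\theta$ alone or on $\kappa$ alone.

We show by induction on $m$ that $\Delta(w)\ge0$ if $\rho(w)$ is a grid point with $\rho(w)\le\gamma^m$. The case $m=0$ is immediate. Write $\gamma^{m-1}=(\Theta,\rho^-,K)$ and $\gamma^m=(\Theta,\rho^+,K)$, where the step is in coordinate $j$. The new grid points have the form $(\theta,\rho^+,\kappa)$ with $\theta\le\Theta$ and $\kappa\le K$. Let $\Delta^\pm(\theta,\kappa)$ be the value of $\Delta$ at the vector with ratios $(\theta,\rho^\pm,\kappa)$ and $w_{j-1}=1$. By induction $\Delta^-\ge0$ at these points, and by construction $\Delta^\pm(\Theta,K)=0$.

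Inequality~\eqref{eq:exchange} with $v=j$, together with homogeneity, gives
\[
\frac{\Delta^-(\Theta,\kappa)}{\rho^-}+\frac{\Delta^+(\Theta,K)}{\rho^+}\le
\frac{\Delta^-(\Theta,K)}{\rho^-}+\frac{\Delta^+(\Theta,\kappa)}{\rho^+}.
\]
Thus $\Delta^+(\Theta,\kappa)\ge(\rho^+/\rho^-)\,\Delta^-(\Theta,\kappa)\ge\Delta^-(\Theta,\kappa)$. Inequality~\eqref{eq:exchange} with $v=j-1$ now gives
\[
\Delta^+(\theta,\kappa)\ge\Delta^-(\theta,\kappa)+\Delta^+(\Theta,\kappa)-\Delta^-(\Theta,\kappa)\ge0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:compare}
Let $x$ and $g$ be positive mechanisms, and suppose $g$ is ordered and covers $x$. Then $\sum_cR(g_{\cdot c})\le\sum_rR(x_{\cdot r})$ for every reversal-free risk $R$.
\end{lemma}

\begin{proof}
Let $y^1,\dots,y^n$ be the matrices from Blackwell's theorem. Define a mechanism $\tilde x$ with responses $o=(r,c_1,\dots,c_n)$ as follows. On input $i$, draw $r$ from $x_i$. Then, independently for each $j$, set $c_j=c$ with probability $g_{i'c}\,y^j_{cr}/x_{i'r}$, where $i'=j-1$ if $i<j$ and $i'=j$ otherwise. Each column of $\tilde x$ is zero or positive; discard the zero columns.

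Passing from input $j-1$ to input $j$ changes only the factors for $r$ and $c_j$. Hence $\rho_j(\tilde x_{\cdot o})=\rho_j(g_{\cdot c_j})$. Also, on input $j-1$ the component $c_j$ has law $g_{j-1}$. Each column of $x$ is a sum of columns of $\tilde x$, so superadditivity and Lemma~\ref{lem:dual} give
\begin{align*}
\sum_rR(x_{\cdot r})\ge\sum_oR(\tilde x_{\cdot o})
&\ge\sum_j\sum_o\tilde x_{j-1,o}\,\phi_j(\rho_j(\tilde x_{\cdot o}))\\
&=\sum_j\sum_cg_{j-1,c}\,\phi_j(\rho_j(g_{\cdot c}))=\sum_cR(g_{\cdot c}).\qedhere
\end{align*}
\end{proof}

This completes the first step. For the second, call a curator \emph{positive} if every answer always has positive conditional probability.

\begin{lemma}\label{lem:envelope}
To each history $h$ of a positive curator one can assign a positive ordered mechanism $e^h$, its \emph{envelope}, with the following properties.
\begin{enumerate}
\item[(i)] Every mechanism that covers the curator covers the envelope of the empty history.
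\item[(ii)] For every question $q$ at $h$, the envelope $e^h$ covers the mechanism that draws the answer $r$ to $q$, then draws a response of $e^{hqr}$, and outputs both.
\end{enumerate}
\end{lemma}

\begin{proof}
Each deterministic way of continuing from $h$ defines a positive mechanism, namely the law of the remaining transcript given $h$ and the count. Let $H^h_j$ be the pointwise maximum of the $j$th profiles of these finitely many mechanisms. It is convex and piecewise linear, equals $1-\lambda$ near $0$, and vanishes for large $\lambda$. Hence
\[
H^h_j(\lambda)=\sum_\tau\nu_j(\tau)\,(\tau-\lambda)_+,\qquad\sum_\tau\nu_j(\tau)=\sum_\tau\tau\,\nu_j(\tau)=1,
\]
where $\tau>0$ ranges over its breakpoints and $\nu_j(\tau)$ is the jump in slope.

We build $e^h$ row by row, starting from the single entry $1$ in row $0$. Given rows $0,\dots,j-1$, split columns into proportional copies as needed, so that they fall into consecutive blocks whose masses in row $j-1$ are the numbers $\nu_j(\tau)$, in increasing order of $\tau$. On block $\tau$, let row $j$ be $\tau$ times row $j-1$. Splitting changes neither the order nor the earlier profiles. So $e^h$ is positive and ordered, and has profiles $H^h_j$. This proves~(i).

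For (ii), let $x$ be the law of the answer to $q$. The combined mechanism has profile
\[
\sum_r x_{jr}\,H_j^{hqr}(\lambda x_{j-1,r}/x_{jr}).
\]
Fix $j$ and $\lambda$. For each $r$, choose a continuation that attains the maximum in the $r$th term. Asking $q$ and then following the chosen continuation is one way of continuing from $h$, and its profile at $\lambda$ is the displayed sum. The sum is therefore at most $H^h_j(\lambda)$.
\end{proof}

Now fix a user with a positive prior, and positive ordered mechanisms $g^1,\dots,g^k$ for the $k$ counts. Consider a date $t$ and past actions $a_{<t}$ that extend to a feasible plan. A \emph{policy} $\pi$ chooses each $a_u$, $u\ge t$, as a function of the responses of $g^{t+1},\dots,g^u$, and always produces a feasible plan. For positive vectors $w^1,\dots,w^t$, define
\begin{equation}\label{eq:F}
F_t(a_{<t};w^1,\dots,w^t)=\min_\pi\sum_zp(z)\prod_{s\le t}w^s_{z_s}\;\E[\,l(z,a)\mid z,\pi\,].
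\end{equation}
Here $w^s$ represents the likelihood of the evidence in hand about $z_s$. For $t<k$,
\begin{equation}\label{eq:bellman}
F_t(a_{<t};w^1,\dots,w^t)=\min_{a_t}\sum_rF_{t+1}(a_{\le t};w^1,\dots,w^t,g^{t+1}_{\cdot r}).
\end{equation}
The best remap of the schedule $g^1,\dots,g^k$ has loss $\sum_rF_1(g^1_{\cdot r})$. As a function of any one vector $w^s$, the value $F_t$ is a risk. We call the \emph{user} reversal-free if all these risks are reversal-free, for all choices of the mechanisms, the date, the past actions and the other vectors.

\begin{theorem}\label{thm:general}
Let $g^1,\dots,g^k$ be ordered mechanisms, and suppose that $g^t$ covers curator $t$ for each $t$. For a reversal-free user, the expected loss of every strategy is at least the infimum of the expected loss over remaps of the schedule that publishes $g^t$ at date $t$.
\end{theorem}

\begin{proof}
By averaging over the user's coins, we may assume that the strategy is deterministic. Suppose first that all curators and all $g^t$ are positive.

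A node of the strategy's tree specifies a date $t$, past actions $a_{<t}$, and histories $h_1,\dots,h_t$. Let $w^s_i$ be the product of the conditional probabilities of the answers in $h_s$ when $z_s=i$. Given $z$, the node is reached with probability $\prod_sw^s_{z_s}$. Let $L$ be the expectation of the loss times the indicator that the node is reached, and let
\[
\Psi=\sum_{r_1,\dots,r_t}F_t\bigl(a_{<t};\,w^1e^{h_1}_{\cdot r_1},\dots,w^te^{h_t}_{\cdot r_t}\bigr).
\]
In words, $\Psi$ is the corresponding optimal loss if the present curators publish their envelopes now and the later ones follow the schedule. We show by backward induction that $L\ge\Psi$ at every node.

\emph{The user chooses the last action $a_k$.} The columns of each envelope sum to the all-ones vector. So $L$ is the sum that defines $\Psi$, with the chosen $a_k$ in place of each minimizer. Hence $L\ge\Psi$.

\emph{The user questions curator $s$.} Then $L$ is the sum of its values at the children, and is at least the sum of their values of $\Psi$. In that sum, fix the envelope responses of the other curators. What remains is $\sum_oR(y_{\cdot o})$, where $y$ is the combined mechanism of Lemma~\ref{lem:envelope}(ii) and $R(w)=F_t(a_{<t};\dots,w^sw,\dots)$ is reversal-free. By Lemma~\ref{lem:compare}, this is at least $\sum_rR(e^{h_s}_{\cdot r})$. Summing over the other responses gives $L\ge\Psi$.

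\emph{The user chooses $a_t$ with $t<k$.} The node has one child, with the same value of $L$, at which curator $t+1$ has the empty history. By Lemmas~\ref{lem:envelope}(i) and~\ref{lem:compare}, replacing that curator's envelope by $g^{t+1}$ does not increase the child's $\Psi$. By~\eqref{eq:bellman}, the result is at least the parent's $\Psi$.

At the root, the same two lemmas give $\Psi\ge\sum_rF_1(g^1_{\cdot r})$. This proves the positive case.

In general, fix $\eta\in(0,1)$. Let each curator secretly decide at the outset, with probability $\eta$, to answer every question uniformly at random. The new curators are positive, and the strategy's loss changes by $O(\eta)$. It suffices to show that each new curator is covered by a positive ordered post-processing $g'$ of its mechanism $g$. The positive case then applies, every remap of the post-processed schedule is a randomized remap of the original, and we let $\eta\to0$.

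To obtain $g'$, partition the line into finitely many intervals, and apply a geometric mechanism with a small parameter to the index of the interval that contains the response of $g$. The result is positive, and it is ordered by the Cauchy--Binet formula. Borel sets can be approximated in measure by finite unions of dyadic intervals. So we can make $D^{g'}_j\to D^g_j$ pointwise, and hence uniformly on compact sets.

Fix a questioner and an index $j$, and let $x$ and $x'$ be the old and new transcript mechanisms. If $x_{j-1}=x_j$, then $D_j^{x'}=(1-\lambda)_+$ and there is nothing to prove. Otherwise $D^x_j(\lambda)>(1-\lambda)_+$ on the open interval between the least and greatest ratios $x_{jr}/x_{j-1,r}\in[0,\infty]$. This interval contains $1$. Mixing moves every ratio other than $1$ strictly toward $1$, so the ratios of $x'$ lie in a compact subinterval $I$. Outside $I$ we have $D_j^{x'}=(1-\lambda)_+\le D_j^{g'}$. On $I$ we have
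\[
D_j^{x'}\le(1-\eta)D_j^x+\eta(1-\lambda)_+<D_j^x\le D_j^g.
\]
Thus $D_j^{x'}\le D_j^{g'}$ once the approximation is fine enough. There are finitely many questioners and indices, so one $g'$ works for all of them.
\end{proof}

When $n=1$, every risk is reversal-free, because $w\preceq w'\preceq w''$ makes $w'$ a nonnegative combination of $w$ and $w''$. So for bits Theorem~\ref{thm:general} applies to all users, as in~\cite{KOV}.

For the third step we use Holley's theorem~\cite{Hol}: if positive distributions $\mu,\mu'$ on a finite product of chains satisfy $\mu(z\wedge z')\mu'(z\vee z')\ge\mu(z)\mu'(z')$ for all $z,z'$, then they have a coupling with $z\le z'$. The hypothesis holds if $\mu$ is affiliated and $\mu'/\mu$ is nondecreasing. It also holds for the conditional laws of an affiliated distribution given a lower and a higher value of one coordinate.

\begin{lemma}\label{lem:users}
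Estimators, planners and linear optimizers with positive priors are reversal-free.
\end{lemma}

\begin{proof}
Fix everything in~\eqref{eq:F} except $w=w^s$, and call the resulting risk $R$.

\emph{Linear optimizers.} Let $p_s$ be the marginal of $z_s$. The other counts and the future responses are independent of $z_s$. So the objective of a policy $\pi$ has the form $\sum_ip_s(i)w_i(\beta_\pi+\beta'_\pi i)$. Whether $\pi$ is optimal depends only on the mean of the distribution proportional to $p_sw$, and the means for which it is optimal form an interval. The mean is nondecreasing in $\preceq$. Hence, for $w\preceq w'\preceq w''$, a policy that is optimal at $w$ and $w''$ is optimal at $w'$.

For the other two classes, let $\pi(w)$ be the policy that always takes the least optimal action. Every sequence of responses has positive probability, so $\pi(w)$ is the lexicographically first optimal policy when decision points are listed by date. It suffices to show that
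\begin{equation}\label{eq:mono}
w\preceq w'\quad\Longrightarrow\quad\pi(w)\le\pi(w')\text{ at every decision point.}
\end{equation}
Indeed, generic vectors $w,w''$ with the same gradient have the same optimal policies. So $\pi(w)=\pi(w'')$, and~\eqref{eq:mono} forces $\pi(w')=\pi(w)$ whenever $w\preceq w'\preceq w''$.

For a date $u\ge t$ and responses $\mathbf r=(r_{t+1},\dots,r_u)$, let $\mu_{w,\mathbf r}$ be the posterior of $z$. It is proportional to $p$ times positive functions of single counts, so it is affiliated. For $u<k$, the joint posterior of $(z,r_{u+1})$ is affiliated too, because $g^{u+1}$ is positive and ordered. If $w\preceq w'$ and $\mathbf r\le\mathbf r'$, then $\mu_{w',\mathbf r'}/\mu_{w,\mathbf r}$ is nondecreasing in $z$. Holley's theorem therefore couples the two posteriors of $z$ monotonically, and likewise the two laws of $r_{u+1}$.

\emph{Estimators.} Let the loss be $l(z_c,a_u)$. If $u<t$, then $R$ is linear. Otherwise fix $\mathbf r$, and let $m,m'$ be the marginals of $z_c$ under $\mu=\mu_{w,\mathbf r}$ and $\mu'=\mu_{w',\mathbf r}$. The ratio $m'_i/m_i=\E_\mu[\mu'/\mu\mid z_c=i]$ is nondecreasing in $i$, by Holley's theorem for conditional laws.

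Let $a^*$ be the least optimal action under $m$, and let $a^\circ<a^*$ be another action. The vector $d=l(\cdot,a^*)-l(\cdot,a^\circ)$ is nonnegative on an initial segment and nonpositive after it. Choose $C>0$ with $m'/m\le C$ on that segment and $m'/m\ge C$ after it. Then $\ip{m'}d\le C\ip md<0$. So $a^\circ$ is not optimal under $m'$, which proves~\eqref{eq:mono}.

\emph{Planners.} The feasible prefixes $a_{\le u}$ form a lattice. For functions on it, write $U\sqsubseteq U'$ if
\[
U(a\wedge a')+U'(a\vee a')\le U(a)+U'(a')\qquad\text{for all }a,a'.
\]
This relation is preserved by averaging pairs of functions. It is also preserved by minimizing both functions over the last coordinate: apply the inequality to minimizing extensions of $a$ and $a'$.

Let $U^u_{w,\mathbf r}(a_{\le u})$ be the posterior expected loss when the later actions are optimal. Thus $U^k_{w,\mathbf r}$ is the posterior mean of $l(z,\cdot)$, and $U^u_{w,\mathbf r}$ is the mean over $r_{u+1}$ of $\min_{a_{u+1}}U^{u+1}_{w,(\mathbf r,r_{u+1})}$. By~\eqref{eq:sub}, the monotone couplings, and backward induction on $u$,
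\[
U^u_{w,\mathbf r}\sqsubseteq U^u_{w',\mathbf r'}\qquad\text{whenever }w\preceq w'\text{ and }\mathbf r\le\mathbf r'.
\]
Now let $a$ and $a'$ be the plans that $\pi(w)$ and $\pi(w')$ produce on the same responses. They agree before date $t$. Suppose inductively that $a_{<u}\le a'_{<u}$. Then
\[
U^u_{w,\mathbf r}(a_{<u},a_u\wedge a'_u)+U^u_{w',\mathbf r}(a'_{<u},a_u\vee a'_u)\le U^u_{w,\mathbf r}(a_{\le u})+U^u_{w',\mathbf r}(a'_{\le u}).
\]
Each term on the right is minimal given its earlier actions. So $a_u\wedge a'_u$ is also optimal after $a_{<u}$ under $w$. Since $a_u$ is the least optimal action, $a_u\le a'_u$. This proves~\eqref{eq:mono}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The $\alpha_t$-geometric mechanism is ordered and covers every $\alpha_t$-private curator. For positive priors, apply Lemma~\ref{lem:users} and Theorem~\ref{thm:general}. For any other prior, pass each coordinate through an independent geometric mechanism with a small parameter. The resulting prior is positive. This operation preserves independence, and it preserves affiliation because products and marginals of affiliated functions are affiliated~\cite{KR}. Both losses being compared are continuous in the prior, so we may let the parameter tend to $0$.
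\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Necessity of the Hypotheses}

Two examples show that the classes of Section~\ref{sec:users} cannot be enlarged in the obvious ways. In both, $n_1=2$ and $\alpha_1=1/2$, so the rows of $G$ are $(\frac23,\frac16,\frac16)$, $(\frac13,\frac13,\frac13)$ and $(\frac16,\frac16,\frac23)$. The user acts at date $2$. The better choice for curator $1$ is randomized response on the parity of $z_1$.

Affiliation cannot be dropped. Let $z_1$ have law $(\frac38,\frac14,\frac38)$, let the bit $z_2$ be its parity, and let $\alpha_2=1/2$. The user guesses $z_2$. Under either release it guesses $1$ exactly when both responses are $1$. Its error probability is $17/72$ under the geometric schedule and $16/72$ under the alternative.

A loss for a \emph{total} cannot be merely monotone. Let $z_1$ have law $(\frac14,\frac12,\frac14)$, let $z_2$ be independent and uniform on $\{0,2\}$, and let $\alpha_2=1$. The user tries to guess $z_1+z_2$ exactly. It succeeds with probability $7/24$ under the geometric schedule and $8/24$ under the alternative. By continuity, a gap remains for $\alpha_2$ slightly below $1$.

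For users that act once, reversal-freeness is exactly the condition needed. A \emph{reweighting} of $p$ is a prior proportional to $p(z)\prod_tw^t_{z_t}$ with all $w^t$ positive. It is the posterior after separate pieces of side information about the counts.

\begin{proposition}
Consider a user with a positive prior whose only choice is at date $k$. The geometric schedule is optimal for this user at all privacy levels and under all reweightings of its prior if and only if the user is reversal-free.
\end{proposition}

\begin{proof}
A sum of reversal-free risks is reversal-free. Indeed, a point that is generic for the sum is generic for each term, and if the sum has the same gradient at two such points, then so does each term. By~\eqref{eq:bellman}, the user is therefore reversal-free exactly when $F_k$ is reversal-free in each argument. Reweighting preserves this property, so Theorem~\ref{thm:general} gives sufficiency.

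For necessity, suppose that $F_k$, as a function of $w^s$ with the other vectors fixed, is a risk $R$ with a reversal. We claim that some tie has prefix sums of both signs. Suppose not, and take generic $w\preceq w'$. After multiplying both by a suitable vector near the all-ones vector, we may assume that the segment between them has no point with three minimizers. Let the minimizer change from $b$ to $b'$ at a tie $\bar w$ on the segment. The vector $\xi=(w'-w)/\bar w$ is nondecreasing, and $\ip{\bar w\xi}{b'-b}<0$. By~\eqref{eq:abel} some prefix sum is positive, so all are nonnegative. The first nonzero entry of $b'-b$ is therefore positive. Thus $\nabla R$ is lexicographically nondecreasing along $\preceq$, which rules out a reversal. This proves the claim.

Let $w$ be a tie with prefix sums of both signs. Reweight $p$ by $w$ and the other fixed vectors. Set $\alpha_s=e^{-\epsilon}$ and all other levels to $1$. For small $\epsilon$ and any $\alpha_s$-private $x$, only the two minimizers at $w$ can be minimizers at the vectors $wx_{\cdot r}$. By~\eqref{eq:abel}, the loss of $x$ is then a constant minus a positive multiple of
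\[
\sum_r\Bigl|\sum_j\sigma_j(x_{j-1,r}-x_{jr})\Bigr|.
\]
For $G$ this is $\epsilon|\sum_j\sigma_j|+O(\epsilon^2)$, since only columns $0$ and $n$ contribute to first order. Now let $m_0=0$ and $m_j-m_{j-1}=\operatorname{sign}\sigma_j$, and on input $i$ publish the sign of $m_i$ plus Laplace noise of scale $1/\epsilon$. This mechanism is $\alpha_s$-private, and its two responses have probabilities $(1\pm\epsilon m_i)/2+O(\epsilon^2)$. It achieves $\epsilon\sum_j|\sigma_j|+O(\epsilon^2)$, which is strictly larger for small $\epsilon$.
\end{proof}

\subsection{Other Definitions of Privacy}

Let $f$ be a symmetric trade-off function in the sense of Dong, Roth and Su~\cite{DRS}. In particular, $f:[0,1]\to[0,1]$ is convex, continuous and nonincreasing, with $f(v)\le1-v$. A curator is \emph{$f$-private} if, for every questioner, every test between adjacent counts with type~I error $v$ has type~II error at least $f(v)$. Approximate and Gaussian differential privacy are special cases.

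\begin{corollary}
For every symmetric trade-off function $f$ and every $n$, there is an $f$-private mechanism $g^f$ such that Theorem~\ref{thm:main} holds for $f_t$-private curators, with $g^{f_t}$ in place of the geometric mechanism. For $\mu$-Gaussian differential privacy, $g^f$ can be taken to add normal noise of variance $1/\mu^2$.
\end{corollary}

\begin{proof}
Every $f$-private $x$ satisfies $D^x_j(\lambda)\le\sup_v(1-f(v)-\lambda v)$, with equality if rows $j-1$ and $j$ have trade-off function exactly $f$. By the proof of Theorem~\ref{thm:main}, it therefore suffices to find an ordered mechanism all of whose adjacent pairs have trade-off function $f$. The Gaussian mechanism is one in the Gaussian case.

In general we use the recursion behind the canonical noise distributions of Awan and Vadhan~\cite{AV}. Let $\Phi_0$ be the uniform distribution function on $[0,1]$. Let $\Phi_j=f(1-\Phi_{j-1})$ on $[0,j]$, and extend $\Phi_j$ linearly to the value $1$ at $j+1$. Let row $j$ have distribution function $\Phi_j$. The curve $(\Phi_{j-1},\Phi_j)$ traces the convex graph of $v\mapsto f(1-v)$, followed by a possibly trivial vertical segment. Hence the mechanism is ordered. By the Neyman--Pearson lemma its threshold tests are optimal, and they attain $f$.
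\end{proof}

\subsection{Obliviousness}

Our curators see only their counts. Suppose instead that they may inspect individual rows, and that the user believes the cohorts' databases to be independent and uniform given $z$. The averaging argument of~\cite{GRS} then applies. Replace each curator by one that draws a uniformly random database with the true count and runs the original curator on it. The joint law of $z$ and the conversation is unchanged. Uniform databases with adjacent counts can be coupled to differ in one row, so privacy is preserved. For such beliefs, Theorem~\ref{thm:main} also holds against curators that inspect rows.

\section{Future Directions}

We showed that one geometric release per count is optimal among all conversations with separate curators, for users whose actions do not affect the counts. Which users keep this guarantee when an intervention changes the distribution of later cohorts? When cohorts overlap, the curators share a budget; is it then enough to choose the amount of noise adaptively, or must its shape adapt too? For users who do reverse, as in Example~\ref{ex:adapt}, how many rounds can an optimal conversation require?

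\end{document}
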